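# THE PRICE OF PASSING FROM TWO ARMS TO MANY IN THE BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $P=(P_1,\dots,P_K)$ be $K\ge2$ unknown probability laws on the line, called arms, with finite means $\mu_1,\dots,\mu_K$. At each of $n$ steps an experimenter uses one arm and receives a new independent outcome from it. A strategy $S$ makes this choice from what has been observed, possibly with randomization. Put $\Delta_i=\max_j\mu_j-\mu_i$. The loss, or regret, is

$$L_n(S,P)=\sum_i\Delta_i\,E(\text{number of uses of arm } i).$$

Vogel [16] showed that the minimax loss for two Bernoulli arms has the order $n^{1/2}$, and he noted that normal arms behave in the same way. The corresponding upper bound for $K$ arms, of order $(Kn)^{1/2}$, came half a century later and used a different strategy [2]. We ask how much of the many armed problem is already contained in the two armed one. Suppose that we are handed a two armed strategy and are not told for which laws it is good. Can we build from it a $K$ armed strategy which is good wherever the given one is?

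As in [16], we work with symmetric two armed strategies. Here this means that a fair coin decides which arm is called the first. Any strategy can be preceded by such a toss, and its loss is then averaged over the two orders. For a symmetric strategy $s$ with $n$ steps put

$$r_i=\max_{j:\ \mu_j>\mu_i}L_n\bigl(s,(P_i,P_j)\bigr),\qquad R(s,P)=\sum_{i=1}^K r_i, \tag{1.1}$$

with $r_i=0$ for a best arm. Each inferior arm is thus charged for a single two armed game. Let $\Gamma(K,n)$ be the infimum of the numbers $\Gamma$ such that for every $s$ there is a $K$ armed strategy $S$ with

$$L_n(S,P)\le\Gamma\,R(s,P)\qquad\text{for all }P. \tag{1.2}$$

No family of laws is specified in (1.2). We shall prove that, for $n\ge K^2$, $\Gamma(K,n)$ has exactly the order of

$$\lambda(K,n)=\log\bigl(2+\min(K,\log n)\bigr).$$

The upper bound holds for every $n$.

The closest earlier result known to us is that of Ramdas [14]. For a class of laws with positive information numbers, he shows that the optimal coefficient of $\log n$ can be attained with $K$ arms if it can be attained with two. His result loses no constant factor, but it concerns this one guarantee, at fixed $P$ as $n\to\infty$. Inequality (1.2) transfers every bound on the expected loss at finite $n$. Strategies built from particular comparisons of pairs of arms are studied in [4] and [6]. For general bounds on the minimax loss of a given class of models see [8].

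**2. Statement of the theorems.** The letters $c$ and $C$ denote positive absolute constants, not always the same. All two armed strategies are symmetric.

THEOREM 1. *For all $K\ge2$ and $n\ge1$ we have $\Gamma(K,n)\le C\lambda(K,n)$. If $n\ge K^2$, then also $\Gamma(K,n)\ge c\lambda(K,n)$.*

COROLLARY TO THEOREM 1. *Let any collection of families $\mathcal F$ of laws be given, with a number $f(\mathcal F)$ for each. Suppose that one two armed strategy has loss at most $f(\mathcal F)$ in $n$ steps whenever both arms belong to $\mathcal F$. Then one $K$ armed strategy has loss at most $CK\lambda(K,n)f(\mathcal F)$ whenever all arms belong to $\mathcal F$. Conversely, bounds of this form which are attainable with $K$ arms are attainable with two.*

For the converse, treat the second arm as $K-1$ arms. Since $\lambda\le\log(K+2)$, the attainable orders of growth in $n$ are the same for every fixed $K$. This applies to minimax exponents such as the one in [16], and also to the problem of adapting to an unknown family.

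The next three theorems are the parts of Theorem 1.

THEOREM 2. *Let $n\ge K^2$. There is a two armed strategy $s$ such that every $K$ armed strategy $S$ satisfies*

$$L_n(S,P)\ge c\,\lambda(K,n)\,R(s,P)>0$$

*for some $P$ whose laws have finite support in $[0,1]$.*

THEOREM 3. *For every $n$ and $s$ there is an $S$ with $L_n(S,P)\le C(\log K)\,R(s,P)$ for all $P$.*

THEOREM 4. *For every $n\ge10$ and $s$ there is an $S$ with $L_n(S,P)\le C(\log\log n)\,R(s,P)$ for all $P$.*

If the two armed losses are bounded by a power of the number of steps, the factor $\lambda$ can be avoided, and $n$ can be replaced by $n/K$.

THEOREM 5. *Let $s_1,s_2,\dots$ be two armed strategies, $s_t$ having $t$ steps. There is a $K$ armed strategy $S$, not depending on $n$, with the following property. If $P$, $A\ge0$, $A'\ge0$ and $0<\gamma<1$ satisfy*

$$L_t\bigl(s_t,(P_i,P_j)\bigr)\le At^\gamma+A'\qquad\text{for all } t,i,j, \tag{2.1}$$

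*then for all $n\ge K$*

$$L_n(S,P)\le \frac{CA}{\gamma(1-\gamma)}K^{1-\gamma}n^\gamma+CA'K\log(2n/K). \tag{2.2}$$

The strategy does not know $A$, $A'$ or $\gamma$. Applied to Vogel's design [15], it gives the bound $C(Kn)^{1/2}$ for Bernoulli arms, and also the following result.

COROLLARY TO THEOREM 5. *Let $1<p\le2$ and $u>0$ be given. There is a strategy, independent of $n$ and unaffected by a common shift of all outcomes, such that*

$$L_n(S,P)\le C_p\,uK^{1-1/p}n^{1/p}+CK(\max_i\Delta_i)\log(2n/K)$$

*for $n\ge K$, whenever every arm satisfies $E|X-\mu_i|^p\le u^p$. Here $C_p$ depends only on $p$.*

The order of the first term is known to be optimal [5]. It is attained in [17] under a bound on the uncentered moments, by a strategy which is not shift invariant.

REMARK: The strategies of Theorems 3, 4 and 5 use the two armed strategies only as subroutines. Their proofs never use that $\mu_i$ is a mean. It may be any number attached to the arm, such as a quantile, and the outcomes may lie in any measurable space.

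Theorem 1 follows from Theorems 2, 3 and 4 when $n\ge10$. For $n\le9$ any strategy satisfies the upper bound, because symmetry gives $r_i\ge\Delta_i/2$.

The idea of the upper bounds is to run $s$ on all pairs of arms at once, with shared outcomes. Each run stops when it needs an outcome which has not been observed. These requests define a tournament, and the next arm is drawn from an optimal mixed strategy of the tournament game. Such mixed strategies are the maximal lotteries of social choice [13], used for dueling bandits in [10]. The lemma of Section 4 is in the spirit of their analysis in [7]. The reuse of a sample until its first success, in Section 5, is a device from adaptive data analysis [11]. Section 6 combines a knockout with growing matches, as in [12], with an opponent carried over between phases, as in [1].

**3. Proof of Theorem 2.** First let one arm always pay 1 and the others 0. Let $s$ try both arms once and keep the better. Then $R=K-1$. Averaged over the position of the good arm, every $K$ armed strategy loses at least $(K-1)/2$ before finding it. This proves the theorem when $\lambda$ is bounded.

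We may therefore assume that $\min(K,\log n)$ exceeds a large absolute constant. Put

$$J=\min\bigl(K-1,\lfloor(\log n)^{1/2}\rfloor\bigr),\qquad m=100J^3,\qquad t_l=Km^{3l}\quad(0\le l\le J).$$

Then $m^{3J}\le n^{1/2}$, so that $t_J\le n$. The number $\Gamma_0=\frac14\log_4(J/2)$ satisfies $\Gamma_0\le J$ and $\Gamma_0-1\ge c\lambda$.

We first construct a game in which the outcomes are messages, and each arm has an unobserved value, 0 or 1, in place of its mean. Call the arms $1,\dots,J$ *ranked*, arm $J+1$ the *suspect*, and the others *idle*. Every message contains the number of its arm. A message of the suspect also contains $J$ independent bits, each equal to 1 with probability $1/K$. Independently of this, a message may carry a *signal*, which names the state of nature. The states are the following, where $1\le l\le J$.

- $O$: The ranked arms have value 1, and the others 0. There are no signals.
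- $A_l$: Only arm $l$ has value 1. Every message carries a signal with probability $1/(m^2t_{l-1})$.
- $B_l$: Only the suspect has value 1, and its $l$th bit is always 0. Arm $l$ gives no signals. Every other message carries one with probability $1/(mt_{l-1})$.

The strategy $s$ first uses each arm once. After that, as soon as it has seen a signal, it keeps to an arm of the higher value. Until then it acts as follows.

- If one arm is idle, it uses the other.
- Given the ranked arm $j$ and the suspect, it uses the suspect until bit $j$ equals 1, and then uses $j$.
- Given ranked arms $j<j'$, it uses $j$ for $t_j$ steps, and then uses $j'$.

In state $O$, we have $r_i=1$ for an idle arm and $r_i\le K+1$ for the suspect. The same holds in $A_l$. In that state a ranked arm $j<l$ has $r_j\le1+t_{l-1}$, and a ranked arm $j>l$ has

$$r_j\le1+e^{-m}m^2t_{l-1}\le1+t_{l-1}.$$

In $B_l$, arm $l$ and the idle arms have $r_i=1$, and the other ranked arms have $r_j\le1+mt_{l-1}$. Hence $R\ge1$ in every state, and

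$$R(O)\le2K,\qquad R(A_l)\le2Jt_{l-1},\qquad R(B_l)\le2Jmt_{l-1}. \tag{3.1}$$

We claim that every $K$ armed strategy loses at least $\Gamma_0R$ in some state. We may suppose that its loss is at most $JR$ in all the states $A_l$ and $B_l$.

Fix $l$ and write $t=t_{l-1}$, $T=m^2t\le n$. Let $V$ be the number of the first $T$ steps at which arm $l$ is not used. On histories of length $T$ without signals, the likelihood ratio of $A_l$ to $O$ is $(1-1/T)^T\ge\frac14$. By (3.1), $E_OV\le8J^2t$, and so

$$\Pr\nolimits_O(V>mt)\le8J^2/m. \tag{3.2}$$

Let $D$ be the event that $V\le mt$ and that, during the first $T$ steps, no signal occurs and the suspect never shows a 1 in bit $l$. On $D$ the likelihood ratio of $B_l$ to $O$ is at least $(1-1/(mt))^{mt}\ge\frac14$. Also, on $D$ arm $l$ is used at least $T/2$ times. Thus (3.1) gives $\Pr_O(D)\,T/8\le2J^2mt$, that is,

$$\Pr\nolimits_O(D)\le16J^2/m. \tag{3.3}$$

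Sum (3.2) and (3.3) over $l$. In state $O$, with probability at least $1-24J^3/m>\frac34$, the strategy sees a 1 in every one of the $J$ bits.

Let $z=\lfloor K\log_4(J/2)\rfloor$. The probability that the first $z$ messages of the suspect show a 1 in every bit is

$$\bigl(1-(1-1/K)^z\bigr)^J\le(1-2/J)^J<\tfrac14 .$$

So the suspect is used more than $z$ times with probability at least $\frac12$. The loss in $O$ is then at least $\frac12K\log_4(J/2)\ge\Gamma_0R(O)$, which proves the claim.

It remains to turn values into means. Code the finitely many messages by distinct numbers $y\in[0,1]$, and put $\delta=n^{-2}$. Let an arm of value $v$ have the outcome $(\beta+\delta y)/2$, where $\beta$ is an independent Bernoulli variable with

$$\Pr(\beta=1)=\tfrac12+\delta(v-Ey).$$

This outcome lies in $[0,1]$, determines the message, and has mean $\frac14+\delta v/2$. The strategy $s$ ignores $\beta$, so its losses are multiplied by $\delta/2$.

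Let $S$ be any strategy for these arms. If the variables $\beta$ are replaced by fair coins, $S$ becomes a randomized strategy for the message game. The replacement changes the law of the history by at most $n\delta$ in total variation. It therefore changes the expected number of uses of inferior arms by at most $n^2\delta=1$. Since $R\ge1$ in the message game, some state satisfies $L_n(S,P)\ge(\Gamma_0-1)R(s,P)$. This proves Theorem 2.

REMARK: In (1.1) it would not suffice to compare each arm with the best arm alone. Take three arms whose messages are their numbers. Let $s$ read both numbers and then prefer 1 to 2, 2 to 3, and 3 to 1. Let the values be $(1,0,1-1/n)$ or a cyclic shift of this. Both pairs containing the best arm have loss at most 1. Every three armed strategy loses at least $n/3$ in one of the three states.

**4. Proof of Theorem 3.** We begin with notions which will also serve in Section 5. Fix a best arm $b$. Say that $j$ is *clearly better* than $i$ if $\Delta_j<\frac34\Delta_i$. Let $N_{ij}$ be the number of uses of $i$ in a complete run of $s$ on the arms $i,j$. For $\Delta_i>0$ let $\nu_i$ be the maximum of $EN_{ij}$ over the arms $j$ clearly better than $i$. For $\Delta_i=0$ put $\nu_i=0$.

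Write $W=\sum_i\Delta_i\nu_i$. If $j$ is clearly better than $i$, then $\mu_j-\mu_i>\Delta_i/4$. By symmetry, $EN_{ij}\ge\frac12$. Hence

$$W\le4R(s,P),\qquad\sum_i\Delta_i\le2W. \tag{4.1}$$

Suppose that we have $a$ outcomes of $i$ and $a'$ outcomes of $j$, with $a+a'<n$, and a seed for the randomization of $s$. A *duel* consists in running $s$ on these outcomes, in their order, until it asks for one that is missing. The arm asked for *wins*. If $i$ wins, then $N_{ij}>a$ in every complete run which extends the data.

Let $h\ge2$, $q=2h-1$, and let $j$ be clearly better than $i$. By Markov's inequality and $\binom qh\le4^h$,

$$\Pr(\text{at least $h$ of $q$ independent copies of $N_{ij}$ exceed $a$})\le\Bigl(\frac{4\nu_i}{a+1}\Bigr)^h. \tag{4.2}$$

Put $\varphi(y)=\min(1,y^2)$. A union of at most $2^h$ events, each bounded as in (4.2), has probability at most

$$\varphi\bigl(8\nu_i/(a+1)\bigr). \tag{4.3}$$

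A *tournament* on a set of arms specifies, for every two of them, which one beats the other. Put $M_{ij}=1$ if $i$ beats $j$, $M_{ij}=-1$ if $j$ beats $i$, and $M_{ii}=0$. This matrix game is symmetric and has value zero. So there is a probability vector $\pi$ with

$$\sum_jM_{ij}\pi_j\le0\qquad\text{for every }i. \tag{4.4}$$

We fix one such $\pi$ for each tournament and call it the *lottery*. By (4.4), the arms beaten by any given arm have total probability at most $\frac12$.

LEMMA. *In a tournament on all $K$ arms, let $F$ be the set of arms which beat some clearly better arm. Then*

$$\sum_i\pi_i\Delta_i\le4\sum_{i\in F}\pi_i\Delta_i .$$

PROOF: Since $\sum_{i,j}\pi_iM_{ij}\pi_j=0$, equality holds in (4.4) whenever $\pi_i>0$. Fix $x>0$. Let

$$H=\{i:\Delta_i\le x\},\qquad G=\{i\notin F:\Delta_i>4x/3\},$$

and let $G'$ consist of the remaining arms. Put $e=\pi(F\setminus H)$. We show that $\pi(G)\le2e$, and may assume that $\pi(G)>0$.

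Every arm of $H$ beats every arm of $G$. In the following sum the terms with $j\in G$ cancel, so

$$0=\sum_{i\in G}\pi_i\sum_jM_{ij}\pi_j\le\pi(G)\bigl(\pi(G')-\pi(H)\bigr).$$

Thus $\pi(G')\ge\pi(H)$. The arm $b$ lies in $H$ and beats every arm outside $H\cup F$. Therefore

$$0\ge\sum_jM_{bj}\pi_j\ge-\pi(H)+\pi(G')+\pi(G)-2e\ge\pi(G)-2e.$$

It follows that

$$\pi\{i:\Delta_i>4x/3\}\le3\,\pi\{i\in F:\Delta_i>x\}.$$

Integration over $x>0$ gives the lemma.

We now define the strategy. Let $h=\max(2,\lceil\log_2K\rceil)$ and $q=2h-1$. Keep $q$ lists of outcomes for each arm, initially empty. Fix $q$ independent seeds for each pair of arms.

In every round, hold $q$ duels for each pair, the $k$th duel using the $k$th lists and the $k$th seed. The arm which wins at least $h$ of them beats the other. Draw an arm from the lottery of this tournament, use it $q$ times, and append one outcome to each of its lists. Stop after $n$ steps. The duels use only recorded outcomes, so they take no steps.

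For each $a\ge0$ there is at most one round in which $i$ is drawn after exactly $a$ earlier draws. Suppose that $i\in F$ in that round. Then, for some clearly better $j$, at least $h$ of the $q$ complete runs on the pair $i,j$ have $N_{ij}>a$. By (4.3), the expected number of rounds in which $i$ is drawn while in $F$ is at most

$$\sum_{a\ge0}\varphi\Bigl(\frac{8\nu_i}{a+1}\Bigr)\le\int_0^\infty\varphi(8\nu_i/y)\,dy=16\nu_i .$$

Apply the lemma in each round, conditionally on the past. We obtain $L_n(S,P)\le64qW$. By (4.1) this proves Theorem 3.

**5. Proof of Theorem 4.** The factor $\log K$ arose because an arm had $K-1$ opponents by which it could be misjudged. We now limit the use of each arm by comparisons with only $O(\log n)$ opponents. The lottery serves to find these opponents.

Put $\theta_k=(9/8)^k$ and $T_k=\lceil\theta_k\rceil$. Let $\kappa$ be the least integer with $T_0+\dots+T_{\kappa-1}\ge n/9$. Since $\kappa\ge2$ and $T_k\le2T_{k-1}$, this sum is less than $n/3$. Also $\kappa\le7\log_2n$. Let $h$ be the least integer with $2^h\ge7\log_2n$, and let $q=2h-1$. Then $q\le C\log\log n$.

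The strategy has phases $k=0,\dots,\kappa-1$. Phase $k$ has a *champion* $w_k$, with $w_0=1$. Every arm has a counter, initially 0, and is either *free* or *suspended*. Initially all arms are free. A suspended arm with counter $a$ has a *file*, which consists of $q$ samples of size $a$ from that arm. Phase $k$ has three parts.

(i) Take $q$ new samples of size $T_k$ from $w_k$, and call them the *standard*. To *examine* a suspended arm is to hold $q$ duels, with new seeds, between the samples of its file and the corresponding samples of the standard. If the arm wins at least $h$ of them, it is freed and its file is discarded. Examine every suspended arm.

(ii) Start a new empty list for each arm, and fix a new seed for each pair. Play $T_k$ rounds as follows.

- Form a tournament on the free arms by single duels on the lists.
- Draw an arm from its lottery. This arm is the *nominee* of the round. Use it once, append the outcome to its list, and increase its counter by one.
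- If the counter is now one of $1,2,4,\dots$, suspend the arm, take a new file from it, and examine it at once.

If no arm is free, nothing is done in the round and the nominee is $w_k$.

(iii) Let $v_k$ be the nominee of a uniformly chosen round. Hold three independent duels between $v_k$ and $w_k$, on new samples of size $T_k$. The winner of the majority is $w_{k+1}$.

Every duel involves fewer than $n$ outcomes and is therefore defined. Phase $k$ takes at least $(q+6)T_k\ge9T_k$ steps, so the phases fill the $n$ steps. In the analysis we let all phases run to their end, which can only increase the loss.

We also imagine all samples and seeds to be generated independently in advance. In particular, there is a file for every arm and every power of two, and a standard for every arm and every phase.

*The quality of the champions.* Put

$$d_k=E\Delta_{w_k},\qquad g_k=\sum_j\Delta_j\,\varphi(8\nu_j/T_k),\qquad Q(x)=\sum_{j:\ \Delta_j>x}\nu_j .$$

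Let $x_k$ be the least $x\ge0$ with $Q(x)\le T_k/10$.

Let $Z_k$ be the event that $b$ is suspended at the beginning of some round of phase $k$. On this event $b$ has failed an examination in phase $k$. If also $w_k=j$, the standard of $j$ has won a majority against one of at most $\log_2n$ files of $b$. For $\Delta_j>0$, (4.3) gives $\Pr(w_k=j,\,Z_k)\le\varphi(8\nu_j/T_k)$. Hence

$$E(\Delta_{w_k}1_{Z_k})\le g_k. \tag{5.1}$$

Condition on everything observed before phase $k$. In a round where $b$ is free, the nominee is beaten by $b$ with probability at most $\frac12$. An arm $i$ is drawn while beating $b$ at most $N_{ib}$ times, where $N_{ib}$ refers to the new lists and seed of this phase. So the expected number of such draws with $\Delta_i>x_k$ is at most $Q(x_k)\le T_k/10$.

The conditional probability that $\Delta_{v_k}>x_k$ is therefore at most $\frac12+\frac1{10}$ plus the conditional probability of $Z_k$. With (5.1) this yields

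$$E\min(\Delta_{v_k},\Delta_{w_k})\le x_k+\tfrac35d_k+g_k .$$

In part (iii), unless the loser is clearly better than the winner, we have $\Delta_{w_{k+1}}\le\frac43\min(\Delta_{v_k},\Delta_{w_k})$. By (4.2) with $h=2$, the exceptional case adds at most $g_k$ to the expectation. Thus

$$d_{k+1}\le\tfrac45d_k+2x_k+3g_k. \tag{5.2}$$

For $y>0$ we have $\sum_{\theta_k\le y}\theta_k\le9y$ and $\sum_{\theta_k>y}y^2/\theta_k\le9y$. Hence $\sum_k\theta_kg_k\le144W$. Moreover, $x_k>x$ implies $\theta_k<10Q(x)$, so

$$\sum_k\theta_kx_k=\int_0^\infty\sum_{k:\ x_k>x}\theta_k\,dx\le90\int_0^\infty Q(x)\,dx=90W .$$

Multiply (5.2) by $\theta_{k+1}$ and sum. Since $\frac98\cdot\frac45<1$ and $d_0\le2W$, we obtain

$$\sum_k\theta_kd_k\le CW. \tag{5.3}$$

*The use of inferior arms.* Fix an arm $i$ and a power of two $a$. We claim that

$$\Pr(i\text{ is freed, at counter } a,\text{ against a clearly better champion})\le\varphi(8\nu_i/a). \tag{5.4}$$

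The same file may be examined in many phases, and the champions may depend on the results. Consider therefore the modified run in which every examination of this one file is recorded as a failure. Its champion $w'_k$ is independent of the file, the seeds of these examinations, and the standards of phase $k$, taken together.

By (4.2), the probability that $w'_k$ is clearly better than $i$ and that the file wins a majority against its standard is at most $(4\nu_i/a)^h$. The true run agrees with the modified run until the file first passes. If this happens in phase $k$, then $w_k=w'_k$. Summation over the $\kappa\le2^h$ phases proves (5.4).

Let $n_i$ be the final counter of arm $i$. If $i$ is never freed, then $n_i\le1$. Otherwise $n_i\le2a_i$, where $a_i$ is its counter when it is freed for the last time. There are two cases.

In the first case the champion at that time is clearly better than $i$. By (5.4), this case contributes to $Ea_i$ at most

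$$\sum_{a=1,2,4,\dots}a\,\varphi(8\nu_i/a)\le32\nu_i .$$

In the second case $\Delta_i\le\frac43\Delta_{w_k}$, where $k$ is the phase in question. The sum of the $a_i$ over all arms last freed in phase $k$ is at most $T_0+\dots+T_k\le18\theta_k$.

Combining the cases, and using (4.1) and (5.3), we get

$$E\sum_i\Delta_in_i\le\sum_i\Delta_i+64W+48\sum_k\theta_kd_k\le CW. \tag{5.5}$$

*The total loss.* The champion is used $(q+3)T_k$ times in parts (i) and (iii). The lists and files of arm $i$ take at most $(2q+1)n_i$ steps altogether. The arm $v_k$ is used $3T_k$ times in part (iii). By the choice of $v_k$,

$$\sum_kT_kE\Delta_{v_k}\le E\sum_i\Delta_in_i+\sum_kT_kd_k .$$

Therefore

$$L_n(S,P)\le(q+6)\sum_kT_kd_k+(2q+4)\,E\sum_i\Delta_in_i\le CqW .$$

By (4.1) this proves Theorem 4.

**6. Proof of Theorem 5.** A *match* of length $t$ between arms $i$ and $j$, which may coincide, is a run of $s_t$ on new outcomes. Its winner is the arm used at a uniformly chosen step. Given the two entrants, (2.1) shows that

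$$E\Delta_{\text{winner}}\le\min(\Delta_i,\Delta_j)+At^{\gamma-1}+A'/t. \tag{6.1}$$

The expected loss incurred during the match is exactly $t\,E\Delta_{\text{winner}}$.

Let $2^m$ be the least power of two which is at least $K$. Make a list of $2^m$ entries containing every arm. Phase $k=0,1,\dots$ begins with a champion $w_k$, where $w_0=1$. In round 0, every entry plays a match against $w_k$. In rounds $e=1,\dots,m$, the winners play a knockout in a fixed bracket. The matches of round $e$ have length $2^{k+\lfloor e/2\rfloor}$. The final winner is $w_{k+1}$. The length of the phase lies between $K2^k$ and $6K2^k$.

Summed over the rounds of phase $k$, the last two terms of (6.1) are at most

$$\varepsilon_k=\frac{4A}{1-\gamma}\,2^{k(\gamma-1)}+4A'2^{-k}.$$

Put $d_k=E\Delta_{w_k}$. Every match of round 0 contains $w_k$. By (6.1) and induction on the round, every winner in the phase has $E\Delta\le d_k+\varepsilon_k$. The expected loss of the phase is thus at most $6K2^k(d_k+\varepsilon_k)$.

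Now apply (6.1) along the branch of the bracket which starts at a best arm. This gives $d_{k+1}\le\varepsilon_k$. Also $d_0\le2(A+A')$, by (2.1) with $t=1$ and symmetry. Only phases with $2^k\le2n/K$ begin during the first $n$ steps. Hence

$$L_n(S,P)\le12K(A+A')+18K\sum_{2^k\le2n/K}2^k\varepsilon_k .$$

Since $1-2^{-\gamma}\ge\gamma/2$, summation gives (2.2).

PROOF OF THE COROLLARY TO THEOREM 5: Put $v=2u$ and $\alpha=vt^{1/p}$. We take for $s_t$ the design of [15]. The two arms are used in pairs, and $U_k$ is the sum of the first $k$ differences of outcomes. As soon as $|U_k|\ge\alpha$, the leading arm is kept. If $t$ is odd and no decision has been reached, the last step goes to the first arm. This rule is unaffected by a common shift.

Orient the differences so that their mean is $\delta>0$. The centered differences $\xi_k$ satisfy $E|\xi_k|^p\le v^p$. If $N\le t/2$ is the number of pairs taken, Wald's identity gives

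$$\delta\,EN=EU_N\le\alpha+\delta+E\max_{k\le t}|\xi_k|\le2\alpha+\delta .$$

Put $Y_k=|\xi_1+\dots+\xi_k|^p$, a nonnegative submartingale with $Y_0=0$. The inequality of von Bahr and Esseen [3] gives $EY_k\le2kv^p$. Chow's inequality [9] states that, for decreasing positive $c_k$,

$$\Pr\Bigl(\max_{k\le t}c_kY_k\ge1\Bigr)\le\sum_{k\le t}c_k\,E(Y_k-Y_{k-1}).$$

Take $c_k=(\alpha+k\delta)^{-p}$ and sum by parts. The probability that the inferior arm is kept is then at most

$$2v^p\sum_{k\ge1}(\alpha+k\delta)^{-p}\le\frac{2v^p}{(p-1)\,\delta\,\alpha^{p-1}}=\frac{2\alpha}{(p-1)\,\delta\,t}.$$

The loss of $s_t$ is therefore at most $2\alpha+2\alpha/(p-1)+2\delta$. So (2.1) holds with $\gamma=1/p$, $A=4up/(p-1)$ and $A'=2\max_i\Delta_i$, and the corollary follows.
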